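\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\Gc}{\mathcal{G}_{\rm costly}}

\title{The Price of Trust: A Cube-Root Barrier for PageRank Reputation Games with Costly Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Cube-Root Barrier for PageRank Reputation Games}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the Trustworthy Reputation (TRep) game of Drineas, Nema, Ostrovsky and Zikas, $n$ users endorse $m$ servers and one another. Personalized PageRank divides the rewards, and PageRank decodes the servers' relative trustworthiness. We study how accurate this game can be when users must pay for what they know. Each private test of a server costs $c\le1$ units of reward, and the servers' scores are drawn independently from a regular prior. We prove two bounds on the expected $L_1$ decoding error.

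{\em 1. (Barrier):} Every Nash equilibrium has error $\Omega(c^{1/3})$, whatever the number of users, the restart probability and the teleportation vector.

{\em 2. (Tightness):} With uniform teleportation, a fixed restart probability and $m\ge c^{-1/3}$ servers, every Nash equilibrium has error
\[
\Theta\Big(\min\big\{c^{1/4},\sqrt{m/n}\big\}+\min\{1,cn/m\}\Big).
\]
The barrier is then met at $n=\Theta(mc^{-2/3})$, and much larger populations do worse.

In contrast, a reward rule tuned to $c$ and the prior achieves error $\Theta(c^{1/2})$ for small $c$, with the same budget and the same decoder. No rule with nonnegative payments and this budget achieves a smaller order.
\end{abstract}

\section{Introduction}

A blockchain that selects committees by reputation needs to know how likely each of its servers is to do its job~\cite{KOZ}. Drineas, Nema, Ostrovsky and Zikas~\cite{DNOZ} propose to learn this from the users, through a \emph{TRep game}. Each user spreads one unit of endorsement over servers and users. A server that behaves correctly releases one unit of reward, which is divided according to Personalized PageRank. The PageRank vector of the servers becomes the reputation system. They show that this vector recovers the true ratios of trustworthiness in equilibrium if the users, or a known subset of them, are perfectly informed. If all users share an estimate of accuracy $O(1/n)$, then truthful play is an approximate equilibrium, with a guarantee that improves as the number $n$ of users grows.

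These results suggest that a large system should produce an accurate ranking. They take the users' beliefs as given, and~\cite{DNOZ} sets the formation of beliefs aside as a separate problem. But a user learns about a server by probing or auditing it, which takes effort. If the game's reward is the only return on that effort, then the reward rule also determines how much the users know. This leads to our question:
\begin{quote}
How accurate can the reputation system of a TRep game be when the game must pay for the information that it decodes?
\end{quote}

\subsection{Our Contributions}

We keep the actions, rewards and decoder of~\cite{DNOZ} and add one stage. Before endorsing, each user may test servers privately and adaptively, at cost $c\le1$ per test. The servers' scores are independent draws from a \emph{regular} prior, meaning one whose density lies between two positive constants on a closed subinterval of $(0,1]$ and vanishes elsewhere. The \emph{error} is the expected $L_1$ distance between the decoded vector and the normalized true scores. Equilibria exist (Proposition~\ref{prop:exist}). Our bounds cover all of them, including mixed and asymmetric ones and those in which users endorse users.

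\paragraph{A barrier.} Every equilibrium has error $\Omega(c^{1/3})$ (Theorem~\ref{thm:barrier}). The constant depends only on the prior. The designer cannot escape the bound by adding or excluding users, by changing the restart probability, or by weighting users by stake.

\paragraph{The accuracy at every population size.} For uniform teleportation and a fixed restart probability, as in~\cite{DNOZ}, we determine the error of every equilibrium up to constant factors and an additive $O(1/m)$ (Theorem~\ref{thm:tight}). For $m\ge c^{-1/3}$ the additive term is absorbed. The answer then depends only on $c$ and the number $\lambda=n/m$ of users per server.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\toprule
Users per server & Error of every equilibrium\\
\midrule
$\lambda\le c^{-1/2}$ & $\Theta(c^{1/4})$\\
$c^{-1/2}\le\lambda\le c^{-2/3}$ & $\Theta(\lambda^{-1/2})$\\
$c^{-2/3}\le\lambda\le c^{-1}$ & $\Theta(c\lambda)$\\
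$c^{-1}\le\lambda$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{center}
So the exponent $1/3$ is exact. In a large enough population, the error is of the same order as if no one had been asked.

\paragraph{A separation.} No reward rule with nonnegative payments and the same budget achieves error $o(c^{1/2})$. For small $c$, a simple rule that knows $c$ and the prior achieves $O(c^{1/2})$ with the unchanged PageRank decoder (Theorem~\ref{thm:other}). Multiplying the rewards by a factor is equivalent to dividing $c$ by it. Hence, for small $\varepsilon\ge1/m$, error $\varepsilon$ costs $\Theta(c/\varepsilon^3)$ per server under Personalized PageRank rewards, although $\Theta(c/\varepsilon^2)$ is enough.

\medskip
The barrier concerns the rewards and the decoder of~\cite{DNOZ} taken together, and the goal of recovering ratios. We do not claim it for other decoders, or for recovering only the order of the servers.

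\subsection{Related Work}

Without edges between users, a TRep game is a trading post in the sense of Shapley and Shubik~\cite{SS}, and is close to a parimutuel betting pool. Palfrey~\cite{Pal} and Vives~\cite{Viv} study when large markets with simultaneous moves aggregate private information, and Vives allows costly acquisition. Ottaviani and S{\o}rensen~\cite{OS} show that parimutuel odds can underreact to the bettors' information. Costly information in prediction markets is studied in~\cite{SYY,GM}.

The principle behind our lower bound is due to Grossman and Stiglitz~\cite{GS}: prices must remain wrong enough to repay those who correct them. Sonntag~\cite{Son} recently gave quantitative versions. One of them says that, in a class of price-taking economies, risk tolerance times squared mispricing is at least twice the spending on information. A TRep user has only one unit of endorsement to place. For large populations this gives a constraint that is linear in the error, which is the source of the cube root. We must also account for a user's own influence, including the influence passed on by those who endorse her.

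Our model of testing comes from Neyman, Noarov and Weinberg~\cite{NNW}. They consider a single expert who pays $c$ per flip of a coin and is rewarded by a proper scoring rule, and they obtain error of order $c^{1/4}$. The first row of our table has the same exponent. To our knowledge, the other rows and the cube-root barrier are new, also for the game without edges between users.

We borrow several tools. Summing the gains from fixed deviations is the smoothness method~\cite{Rou}. One of our deviations uses the Bernoulli race of Dughmi, Hartline, Kleinberg and Niazadeh~\cite{DHKN}. Lemma~\ref{lem:cov} is a Bayesian relative of the sequential information inequality~\cite{Wol}. The rule in Theorem~\ref{thm:other} is a V-shaped scoring rule with its kink at the prior mean, as in Li, Hartline, Shan and Wu~\cite{LHSW}.

\section{Preliminaries}\label{sec:prelim}

We write $\nrm{\cdot}$ for the $L_1$ norm and $y^+=\max\{y,0\}$. For a nonnegative vector $\vv v$, let $\N(\vv v)=\vv v/\nrm{\vv v}$, with $\N(\vv 0)$ uniform. Inequalities between vectors are coordinatewise. There are $n\ge2$ users and $m\ge2$ servers.

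\subsection{PageRank and Contribution}

The \emph{post} of user $i$ is a probability vector with weight $a_{ij}$ on server $j$ and weight $e_{ik}$ on user $k$, where $k=i$ is allowed. It is \emph{direct} if all its weight is on servers. Fix a restart probability $\alpha\in(0,1)$ and a teleportation vector $\vv b$ on the users, with $b_i>0$ and $\sum_ib_i=1$. The choice in~\cite{DNOZ} is $b_i=1/n$. Other choices weight users, for example by stake.

Consider a walk that follows the posts and stops at the first server it reaches. Whenever it takes an edge to a user, it is killed with probability $\alpha$ before arriving. Let $x_{ij}$ be the probability that the walk from user $i$ stops at server $j$, and let $X_j$ be the same probability for a start drawn from $\vv b$:
\begin{equation}\label{eq:x}
x_{ij}=a_{ij}+(1-\alpha)\sum_k e_{ik}x_{kj},\qquad X_j=\sum_i b_ix_{ij}.
\end{equation}
The \emph{relative contribution} of $i$ to $j$ is $b_ix_{ij}/X_j$, with $0/0=0$. For uniform $\vv b$, this stopped walk gives the contribution formulas used in the equilibrium analyses of~\cite{DNOZ}.

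The \emph{PageRank decoder} outputs $\vv\rho=\N(\vv X)$. This is the reputation score of~\cite{DNOZ}. Indeed, let $A=(a_{ij})$ and $U=(e_{ik})$. When restarts and servers both send the surfer to $\vv b$, the stationary ranks of the users are proportional to $\vv b(I-(1-\alpha)U)^{-1}$. Those of the servers are therefore proportional to $\vv b(I-(1-\alpha)U)^{-1}A=\vv X$.

\subsection{The Influence of One User}

Start the walk from $\vv b$. Let $w_i$ be the probability that it visits $i$, counting the start. Let $B_{ij}$ be the probability that it stops at $j$ without visiting $i$. Put
\[
\vv D=\sum_ib_i\vv a_i,\qquad f=1-\nrm{\vv D}.
\]
Thus $f$ is the probability that the first edge leads to a user.

\begin{lemma}\label{lem:walk}
For all posts and every user $i$:
\begin{enumerate}[label=(\alph*)]
\item $w_i$ and $\vv B_i$ do not depend on the post of $i$, and $\vv X=w_i\vv x_i+\vv B_i$;
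\item $b_i\le w_i<1$ and $\sum_kw_k\le1/\alpha$;
\item $\nrm{\vv\rho-\vv D}=f$ and $\nrm{\vv X}\le1-\alpha f$;
\item $\vv B_i\ge\vv D-b_i\vv a_i$ and $1-w_i-\nrm{\vv B_i}\ge\alpha\sum_{k\ne i}b_k(1-\nrm{\vv a_k})$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), split the walk at its first visit to $i$. For (b), a walk that starts elsewhere must survive an edge to reach $i$, so $w_i\le b_i+(1-\alpha)(1-b_i)$. The expected number of visits to users is at most $\sum_{t\ge0}(1-\alpha)^t$. For (c), we have $\vv D\le\vv X\le\vv\rho$, and the walk is killed on its first edge with probability $\alpha f$. For (d), note that $1-w_i-\nrm{\vv B_i}$ is the probability of being killed without visiting $i$. Both inequalities follow by counting only walks that start away from $i$ and end on their first edge. \qed
\end{proof}

\section{Technical Overview}

\paragraph{\textbf{Why a cube root.}} Suppose that there are many users and the error is $\varepsilon$. A user who tests nothing and endorses all servers equally gets all but an $O(\varepsilon)$ fraction of an average reward. The total reward is $O(m)$, so only $O(\varepsilon m)$ is left to pay for tests. This buys $O(\varepsilon/c)$ tests per server. Error $\varepsilon$ needs $\Omega(1/\varepsilon^2)$ of them, so $\varepsilon^3=\Omega(c)$.

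\paragraph{\textbf{Influential users.}} That argument fails for a user with a large $w_i$, because her deviation moves $\vv X$. Such a user can instead buy a few Bernoulli races, which give an exactly unbiased estimate of the target. The total loss from influence is then $O(m\sqrt{c/\alpha})$, which is small enough when $\alpha\ge c^{1/3}$. For smaller $\alpha$ we use the edges between users. By endorsing the teleportation vector itself, a user collects a $1-\alpha$ fraction of her proportional share without testing. So at most $\alpha m$ is spent on tests. The two bounds meet at $\alpha=c^{1/3}$.

\paragraph{\textbf{The upper bound.}} The race deviation shows that a large error is possible only if the users save a comparable amount on tests. Bounding this saving by the full cost of a race would give only $\varepsilon^2=O(c\lambda+1/\lambda)$, which never beats $c^{1/4}$. We prove a sharp inequality between the number of tests that a user runs and the covariance of her post with the truth. It implies that an average user can save only $O(\varepsilon+1/m)$ tests relative to one race. This gives $\varepsilon^2=O(c\lambda(\varepsilon+1/m)+1/\lambda)$.

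\section{TRep Games with Costly Information}

\begin{definition}[Regular Prior]
A prior is \emph{regular} if it has a density $\varphi$ that vanishes outside an interval $[\ell,h]$ with $0<\ell<h\le1$, and satisfies $0<\varphi_{\min}\le\varphi\le\varphi_{\max}<\infty$ on that interval. We write $\mu$ for its mean and $\sigma^2$ for its variance.
\end{definition}

\begin{definition}[The Game $\Gc$]
Fix a regular prior, a cost $c\in(0,1]$, and parameters $n,m,\alpha,\vv b$, all commonly known.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Nature.} The scores $R_1,\dots,R_m$ are drawn independently from the prior and are hidden. The target is $\vv p=\N(\vv R)$.
\item \textbf{Tests.} A test of server $j$ returns a fresh ${\rm Ber}(R_j)$ bit. Each user tests privately. She chooses each test, and when to stop, from her earlier outcomes and her own randomness. Her expected number of tests must be finite.
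\item \textbf{Posts.} The users publish their posts simultaneously.
\item \textbf{Utilities.} Nature draws fresh bits $H_j\sim{\rm Ber}(R_j)$. User $i$ receives $\sum_jH_j\,b_ix_{ij}/X_j$ and pays $c$ for each of her tests.
\end{enumerate}
For a strategy profile, $K$ denotes the expected total number of tests, and $\Err=\E\nrm{\vv\rho-\vv p}$.
\end{definition}

\begin{proposition}\label{prop:exist}
$\Gc$ has a Nash equilibrium.
\end{proposition}
The proof is in Appendix~\ref{app:exist}. We will often use the bounds $\ell m\le\nrm{\vv R}\le m$ and $p_j\ge\ell/m$.

\subsection{What a User Can Guarantee}

A \emph{race} tests uniformly random servers until a test succeeds. The server that succeeds is the winner. Given $\vv R$, the winner has distribution $\vv p$ and the expected number of tests is $m/\nrm{\vv R}$. Define
\[
\tau=\E\frac{m}{\nrm{\vv R}}\le\frac1\ell,\qquad
\vv Y_i=w_i\vv p+\vv B_i,\qquad
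G_i=1-\nrm{\vv Y_i}+\tfrac12\nrm{\vv Y_i-\vv p}^2.
\]
The vector $\vv Y_i$ is what $\vv X$ would be if $i$ posted $\vv p$. In particular $\nrm{\vv Y_i}\le1$ and $G_i\ge0$.

Let $V_i$ be the expected utility of user $i$. Her \emph{shortfall} is $S_i=b_i\mu-V_i/m$. The expected total reward is at most $m\mu$, so
\begin{equation}\label{eq:budget}
\frac{cK}{m}\le\sum_iS_i.
\end{equation}

\begin{lemma}\label{lem:dev}
In every Nash equilibrium, for every user $i$ and integer $q\ge1$,
\begin{align}
S_i&\le\alpha b_i,\label{eq:index}\\
S_i&\le b_i\Big(\frac{\E w_i+\Err}{\ell}-\alpha\ell\,\E f\Big),\label{eq:flat}\\
S_i&\le b_i\Big(\frac{4m\,\E w_i}{q}-\ell\,\E G_i\Big)+\frac{cq\tau}{m}.\label{eq:race}
\end{align}
\end{lemma}
\begin{proof}
Each inequality compares $V_i$ with the utility of one deviation.

For \eqref{eq:index}, user $i$ tests nothing. She puts weight $\delta/m$ on each server and $(1-\delta)b_k$ on each user $k$. In the resulting graph, \eqref{eq:x} gives $x_{ij}=\delta/m+(1-\alpha)(1-\delta)X_j$, and $X_j>0$. Her relative contribution to every server is thus at least $(1-\alpha)(1-\delta)b_i$. Letting $\delta\to0$ gives $V_i\ge(1-\alpha)b_im\mu$.

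In the other two deviations she makes a direct post $\vv v$, using fresh tests and randomness. Below, $\vv X$, $\vv\rho$ and $f$ refer to the equilibrium posts. By Lemma~\ref{lem:walk}(a), her reward averaged over $\vv H$ is $b_i\nrm{\vv R}\,g(\vv v)$, where
\begin{equation}\label{eq:tangent}
g(\vv v)=\sum_j\frac{p_jv_j}{w_iv_j+B_{ij}}\ \ge\ \sum_j\frac{p_jv_j\,(2z_j-w_iv_j-B_{ij})}{z_j^2}
\end{equation}
for any $z_1,\dots,z_m>0$. The inequality is $1/y\ge(2z-y)/z^2$. Terms with $v_j=0$ vanish on both sides.

For \eqref{eq:flat}, she tests nothing and posts $v_j=1/m$. Take $z_j=p_j$. We have $v_j/p_j\le1/\ell$, and $\vv B_i\le\vv X\le(1-\alpha f)\vv\rho$ by Lemma~\ref{lem:walk}. Also $\sum_jv_j\rho_j/p_j\le1+\nrm{\vv\rho-\vv p}/\ell$. Hence
\[
g(\vv v)\ge2-\frac{w_i}{\ell}-(1-\alpha f)\Big(1+\frac{\nrm{\vv\rho-\vv p}}{\ell}\Big)
\ge1+\alpha f-\frac{w_i+\nrm{\vv\rho-\vv p}}{\ell}.
\]
Multiply by $b_i\nrm{\vv R}$, use $\ell m\le\nrm{\vv R}\le m$ on the last two terms, and take expectations.

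For \eqref{eq:race}, she runs $q$ races and posts the empirical distribution $\vv v$ of the winners. Condition on $\vv R$ and on the other users' posts. Then $v_j$ has mean $p_j$ and variance at most $p_j/q$. Take $z_j=(p_j+Y_{ij})/2\ge p_j/2$. The conditional expectation of the $j$th term on the right of \eqref{eq:tangent} is
\[
\frac{p_j^3-w_ip_j\Var(v_j)}{z_j^2}\ \ge\ \frac{4p_j^3}{(p_j+Y_{ij})^2}-\frac{4w_i}{q}.
\]
For $p>0$ and $y\ge0$,
\[
\frac{4p^3}{(p+y)^2}=2p-y+\frac{(y-p)^2(y+2p)}{(y+p)^2}\ge2p-y+\frac{(y-p)^2}{y+p}.
\]
By Cauchy--Schwarz, $\sum_j(Y_{ij}-p_j)^2/(Y_{ij}+p_j)\ge\frac12\nrm{\vv Y_i-\vv p}^2$. So the conditional expectation of $g(\vv v)$ is at least $1+G_i-4mw_i/q$. Multiply by $b_i\nrm{\vv R}$ as before, and subtract the expected cost $cq\tau$. \qed
\end{proof}

\subsection{What Tests Can Reveal}

The next lemma is the usual sampling bound, in a form that allows a random and adaptive number of tests. It does not depend on the rewards.

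\begin{lemma}\label{lem:stat}
There is $\kappa>0$, depending only on the prior, with the following property. For any strategy profile, any estimator $\hat{\vv\rho}$ computed from all users' test outcomes and randomness satisfies
\[
\E\nrm{\hat{\vv\rho}-\vv p}\ge\frac{\kappa}{\sqrt{1+K/m}}.
\]
\end{lemma}
\begin{proof}
Fix $j$. On $[0,1]$, the map $r\mapsto r/(r+\sum_{k\ne j}R_k)$ has derivative at least $(m-1)\ell/m^2\ge\ell/(2m)$, and it sends $R_j$ to $p_j$. Let $\hat R\in[0,1]$ be the point whose image is nearest to $\hat\rho_j$. Then $|\hat\rho_j-p_j|\ge\frac{\ell}{2m}|\hat R-R_j|$.

Run the users one after another, and read the outcomes of all tests of $j$ from a single list of ${\rm Ber}(R_j)$ bits. Let $K_j$ be the expected number of bits read, and put $t=\lfloor2K_j\rfloor+1$. Let $\tilde R=\hat R$ if at most $t$ bits are read, and $\tilde R=0$ otherwise. By Markov's inequality, $\Pr[\tilde R\ne\hat R]\le1/2$.

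The variable $\tilde R$ is a function of the first $t$ bits and of randomness independent of $R_j$ and the list. Fix that randomness and sum over the values of the $t$ bits. For any $\delta>0$,
\[
\Pr\big[|\tilde R-R_j|\le\delta\big]\le2\delta\varphi_{\max}\sum_{s=0}^t\binom ts\max_{r\in[0,1]} r^s(1-r)^{t-s}.
\]
By Stirling's formula, a term with $0<s<t$ is at most $\sqrt{t/(2\pi s(t-s))}$. By convexity, $\sum_{0<s<t}(s(t-s))^{-1/2}\le\int_0^t(s(t-s))^{-1/2}ds=\pi$. So the sum is at most $2+\sqrt{\pi t/2}\le4\sqrt t$. With $\delta=1/(32\varphi_{\max}\sqrt t)$ we get $\Pr[|\hat R-R_j|>\delta]\ge1/4$. Therefore
\[
\E|\hat\rho_j-p_j|\ge\frac{\ell}{256\,\varphi_{\max}\,m\sqrt{1+2K_j}}.
\]
Sum over $j$ and apply Jensen's inequality. \qed
\end{proof}

\section{The Cube-Root Barrier}

\begin{theorem}\label{thm:barrier}
For every regular prior there is $\kappa_1>0$ such that, for all $c\in(0,1]$, $n,m\ge2$, $\alpha\in(0,1)$ and $\vv b$, every Nash equilibrium of $\Gc$ has $\Err\ge\kappa_1c^{1/3}$.
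\end{theorem}
\begin{proof}
Put $\eta=\sqrt{\alpha c}/m$. If $b_i\ge\eta$, apply \eqref{eq:race} with $q=\lceil b_i/\eta\rceil\le2b_i/\eta$. This gives
\[
S_i\le4\sqrt{\alpha c}\;\E w_i+\frac{2b_i}{\ell}\sqrt{c/\alpha}.
\]
If $b_i<\eta$, then \eqref{eq:flat} gives $S_i\le(\sqrt{\alpha c}\;\E w_i+b_i\Err)/\ell$. In both cases
\[
\ell S_i\le4\sqrt{\alpha c}\;\E w_i+2b_i\sqrt{c/\alpha}+b_i\Err.
\]
Sum this over $i$ using Lemma~\ref{lem:walk}(b), and separately sum \eqref{eq:index}. By \eqref{eq:budget},
\[
\frac{cK}{m}\le\min\Big\{\alpha,\ \frac{6\sqrt{c/\alpha}+\Err}{\ell}\Big\}\le\frac{6c^{1/3}+\Err}{\ell}.
\]
The last step uses the first entry when $\alpha\le c^{1/3}$ and the second otherwise.

If $\Err\le c^{1/3}$, it follows that $1+K/m\le8c^{-2/3}/\ell$. Lemma~\ref{lem:stat} then gives $\Err\ge\kappa\sqrt{\ell/8}\;c^{1/3}$. Take $\kappa_1=\min\{1,\kappa\sqrt{\ell/8}\}$. \qed
\end{proof}

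\section{Tight Bounds at Every Population Size}

\subsection{The Value of a Test}

A user who tests server $j$ once, and uses the outcome as her weight on $j$, achieves covariance exactly $\sigma^2$ with $R_j$. We show that no adaptive procedure achieves more per test.

\begin{lemma}\label{lem:cov}
There is $\theta\in(0,1)$, depending only on the prior, with the following property. If a user's strategy tests server $j$ a total of $T_j$ times and puts weight $a_j$ on it, then
\[
\E[a_j(R_j-\mu)]\ \le\ \sigma^2\Pr[T_j\ge1]+\theta\sigma^2\,\E(T_j-1)^+\ \le\ \sigma^2\,\E T_j.
\]
\end{lemma}
\begin{proof}
Write $R=R_j$. Let $M_t$ be the conditional expectation of $R-\mu$ given the user's randomness and her first $t$ tests. Keep $M_t$ constant once she stops. This is a bounded martingale with $M_0=0$. Since $0\le a_j\le1$,
\[
\E[a_j(R-\mu)]=\E[a_jM_\infty]\le\E M_\infty^+=\sum_{t\ge0}\E[M_{t+1}^+-M_t^+].
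\]
The scores remain independent under her posterior, so only tests of $j$ move $M_t$.

Consider a test of $j$ that follows $t_1$ successes and $t_0$ failures of $j$. The posterior $\pi$ of $R$ has density $L\varphi$, where $L(r)$ is proportional to $r^{t_1}(1-r)^{t_0}$ and $\E L(R)=1$. Put
\[
Q_1=\E_\pi[R(R-\mu)],\qquad Q_0=\E_\pi[(1-R)(\mu-R)].
\]
For every $y\in[0,1]$,
\begin{equation}\label{eq:mix}
\min\{Q_0,Q_1\}\le(1-y)Q_1+yQ_0=\E_\pi[(R-\mu)(R-y)].
\end{equation}
At $y=\E_\pi R$ the right side is $\Var_\pi(R)\ge0$, so $Q_0$ and $Q_1$ are not both negative. The conditional expectation of $M_{t+1}^+-M_t^+$ is therefore
\[
Q_1^++(-Q_0)^+-(Q_1-Q_0)^+=\min\{Q_0,Q_1\}^+.
\]
For the first test of $j$ we have $Q_0=Q_1=\sigma^2$. It remains to show that $\min\{Q_0,Q_1\}\le\theta\sigma^2$ whenever $t_0+t_1\ge1$.

In that case $L$ is strictly quasi-concave on $[0,1]$. Let $\gamma=\min\{1,L(\mu)\}$. The set $\{r\in[0,1]:L(r)\ge\gamma\}$ is an interval $[r_1,r_2]$ that contains $\mu$, and
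\[
(r-r_1)(r-r_2)(L(r)-\gamma)<0\qquad\text{for }r\in[0,1]\setminus\{r_1,r_2\}.
\]
Let $y=r_1+r_2-\mu\in[0,1]$. Then $(r-r_1)(r-r_2)=(r-\mu)(r-y)+(\mu-r_1)(\mu-r_2)$. Integrating the last display against the prior gives
\[
\E_\pi[(R-\mu)(R-y)]-\gamma\sigma^2+(1-\gamma)(\mu-r_1)(\mu-r_2)<0.
\]
The third term is zero: either $\gamma=1$, or $\gamma=L(\mu)$ and then $\mu\in\{r_1,r_2\}$. By \eqref{eq:mix}, $\min\{Q_0,Q_1\}<\sigma^2$.

Finally we make this gap uniform. The Brascamp--Lieb inequality~\cite{BL} implies that a density proportional to $e^{-\psi}$ on an interval, with $\psi''\ge t>0$, has variance at most $1/t$. Apply this to $\psi=-\log L$ on $[\ell,h]$, where $\psi''\ge t_0+t_1$. The density of $\pi$ is at most $\varphi_{\max}/\varphi_{\min}$ times that density, so
\[
\min\{Q_0,Q_1\}\le\Var_\pi(R)\le\frac{\varphi_{\max}}{\varphi_{\min}\,(t_0+t_1)}.
\]
This is at most $\sigma^2/2$ for all but finitely many pairs $(t_0,t_1)$. Hence a single $\theta<1$ works. \qed
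\end{proof}

We now compare this bound with the covariance that accurate decoding requires. For the rest of the section let $b_i=1/n$, $\lambda=n/m$ and $d=\nrm{\vv D-\vv p}$. Since $f=\nrm{\vv p}-\nrm{\vv D}\le d$, Lemma~\ref{lem:walk}(c) gives
\begin{equation}\label{eq:d}
\nrm{\vv\rho-\vv p}\le2d,\qquad d\le\nrm{\vv\rho-\vv p}+f.
\end{equation}

\begin{lemma}\label{lem:need}
Every strategy profile satisfies
\[
\frac Kn\ \ge\ \max\Big\{\frac12,\ \tau-\frac1{\sigma^2\ell^2m}\Big\}-\frac{\E d}{\sigma^2}.
\]
\end{lemma}
\begin{proof}
Let $\Gamma=\E\sum_jp_j(R_j-\mu)$. Summing Lemma~\ref{lem:cov} over servers and averaging over users gives
\[
\sigma^2K/n\ge\E\sum_jD_j(R_j-\mu)\ge\Gamma-\E d.
\]
We bound $\Gamma$ in two ways. Let $\bar R=\nrm{\vv R}/m\le1$. Then
\[
\sum_jp_jR_j=\bar R+\frac{1}{m\bar R}\sum_j(R_j-\bar R)^2,
\]
so $\Gamma\ge(1-1/m)\sigma^2\ge\sigma^2/2$. Next let $Z=\frac1m\sum_j(\sigma^2-R_j(R_j-\mu))$. We have $\E Z=0$, and both $Z$ and $\bar R$ have variance at most $1/m$. Hence
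\[
\sigma^2\tau-\Gamma=\E\frac{Z}{\bar R}=\E\Big[Z\Big(\frac1{\bar R}-\frac1\mu\Big)\Big]\le\frac{\E|Z(\bar R-\mu)|}{\ell^2}\le\frac1{\ell^2m}.
\]
The two bounds give the two entries of the maximum. \qed
\end{proof}

\subsection{The Error of Every Equilibrium}

Let $\bar G=\frac1n\sum_iG_i$. The next lemma shows that this average controls the error, whatever the edges between users are.

\begin{lemma}\label{lem:gain}
For all posts, $\bar G\ge\alpha d^2/16$.
\end{lemma}
\begin{proof}
Let $\bar{\vv Y}=\frac1n\sum_i\vv Y_i$ and $\vv W=\frac1n\vv p+(1-\frac1n)\vv D$. Averaging Lemma~\ref{lem:walk}(d), and using $w_i\ge1/n$, gives
\[
\bar{\vv Y}\ge\vv W,\qquad1-\nrm{\bar{\vv Y}}\ge\alpha(1-\tfrac1n)f\ge\alpha f/2.
\]
Thus $\nrm{\bar{\vv Y}-\vv W}\le1-\nrm{\vv W}=(1-\frac1n)f$. Since $\nrm{\vv W-\vv p}=(1-\frac1n)d$, the triangle inequality gives $d\le2\nrm{\bar{\vv Y}-\vv p}+f$. Therefore
\[
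d^2\le8\nrm{\bar{\vv Y}-\vv p}^2+2f\le\frac{16}{\alpha}\Big(\tfrac12\nrm{\bar{\vv Y}-\vv p}^2+1-\nrm{\bar{\vv Y}}\Big)\le\frac{16}{\alpha}\bar G,
\]
where the last step is convexity. \qed
\end{proof}

\begin{theorem}\label{thm:tight}
Fix a regular prior and $\alpha\in(0,1)$. There are $\kappa_2,C>0$ such that the following holds for all $c\in(0,1]$ and $n,m\ge2$. Every Nash equilibrium of $\Gc$ with uniform teleportation satisfies
\[
\kappa_2\Phi\le\Err\le C\Big(\Phi+\frac1m\Big),\quad\text{where }\ \Phi=\min\{c^{1/4},\lambda^{-1/2}\}+\min\{1,c\lambda\}.
\]
In particular, $\Err=\Theta(\Phi)$ if $m\ge c^{-1/3}$. If also $n=\lceil mc^{-2/3}\rceil$, then $\Err=\Theta(c^{1/3})$.
\end{theorem}
\begin{proof}
Implicit constants depend only on the prior and $\alpha$. Sum \eqref{eq:race} over the users, and apply \eqref{eq:budget}, Lemma~\ref{lem:walk}(b) and Lemma~\ref{lem:gain}. For every integer $q\ge1$,
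\begin{equation}\label{eq:master}
\frac{\alpha\ell}{16}(\E d)^2+\frac{cK}{m}\le\frac{4}{\alpha\lambda q}+c\lambda q\tau.
\end{equation}
The choice $q=\lceil1/(\lambda\sqrt c)\rceil$ gives
\begin{equation}\label{eq:coarse}
(\E d)^2=O(\sqrt c+c\lambda),\qquad K/m=O(c^{-1/2}+\lambda).
\end{equation}

\emph{Upper bound.} By \eqref{eq:d}, $\Err\le2\E d$. If $\lambda\le c^{-1/2}$, then \eqref{eq:coarse} gives $\Err=O(c^{1/4})=O(\Phi)$. If $\lambda\ge1/c$, then $\Err\le2\le2\Phi$. In between, take $q=1$ in \eqref{eq:master} and apply Lemma~\ref{lem:need}:
\[
\frac{\alpha\ell}{16}(\E d)^2\le\frac4{\alpha\lambda}+c\lambda\Big(\tau-\frac Kn\Big)\le\frac4{\alpha\lambda}+\frac{c\lambda}{\sigma^2}\Big(\E d+\frac1{\ell^2m}\Big).
\]
So $\E d=O(\lambda^{-1/2}+c\lambda+\sqrt{c\lambda/m})$. This suffices, because $\sqrt{c\lambda/m}\le c\lambda+1/m$.

\emph{Lower bound.} Lemma~\ref{lem:stat} and \eqref{eq:coarse} give
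\begin{equation}\label{eq:first}
\Err=\Omega\big(\min\{c^{1/4},\lambda^{-1/2}\}\big).
\end{equation}
If $\lambda\le c^{-1/2}$, then $c\lambda\le c^{1/4}$ and we are done. Otherwise $1/n\le\lambda^{-1/2}=O(\Err)$ by \eqref{eq:first}. Summing \eqref{eq:flat} then gives
\begin{equation}\label{eq:linear}
c\lambda\,\frac Kn+\alpha\ell\,\E f\le\frac1\ell\Big(\Err+\frac1{\alpha n}\Big)=O(\Err).
\end{equation}
If $K/n\ge1/4$, this shows $\Err=\Omega(c\lambda)$. If $K/n<1/4$, then Lemma~\ref{lem:need} and \eqref{eq:d} give $\Err+\E f\ge\E d\ge\sigma^2/4$, and \eqref{eq:linear} shows $\Err=\Omega(1)$. Together with \eqref{eq:first}, this proves $\Err=\Omega(\Phi)$.

For the last two claims, note that $\Phi\ge c^{1/3}$ always, and that $\Phi=O(c^{1/3})$ when $\lambda=\Theta(c^{-2/3})$. \qed
\end{proof}

\begin{remark}
The bound \eqref{eq:first} holds for every decoder, even one that sees all test outcomes. So, for uniform teleportation and fixed $\alpha$, the tests bought in equilibrium can support an estimate with error $O(1/n)$ only if $n=O(c^{-1/4})$. In a larger system, the accuracy assumed in the noisy-information analysis of~\cite{DNOZ} must be paid for from outside the game.
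\end{remark}

\section{Other Reward Rules}

We now keep nature, the tests and the posts, and change the payments. A \emph{reward rule} maps the posts and $\vv H$ to nonnegative payments. Recall that the Personalized PageRank rule has an expected budget of $m\mu$.

\begin{theorem}\label{thm:other}
Fix a regular prior. Implicit constants depend only on the prior.
\begin{enumerate}[label=(\alph*)]
\item Let $c\in(0,1]$. For any $n$, any reward rule and any decoder of the posts, every Nash equilibrium with expected total payment at most $m$ has error $\Omega(\sqrt c)$.
\item Let $c\le\mu\sigma^2/2$ and $m\ge2$. There are $n=\Theta(m/c)$ and a reward rule, depending on $c$ and the prior, that never pays more than $m\mu$ in total. The resulting game has an equilibrium in dominant strategies. In every equilibrium, the PageRank decoder with uniform teleportation and any $\alpha$ has error $O(\sqrt c)$.
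\end{enumerate}
\end{theorem}
\begin{proof}
(a) A user who does not test has nonnegative utility. Hence $cK\le m$ in equilibrium, and Lemma~\ref{lem:stat} applies.

(b) Take $\theta$ from Lemma~\ref{lem:cov} and let $\beta=2c/((1+\theta)\sigma^2)$. Then $\beta\theta\sigma^2<c<\beta\sigma^2$ and $\beta\le\mu$. Assign $\lambda=\lfloor\mu/\beta\rfloor=\Theta(1/c)$ users to each server. A post of a user assigned to $j$ is \emph{valid} if it puts some weight $a$ on $j$ and the rest on the user herself. Pay $\beta(aH_j+(1-a)\mu)$ for a valid post and nothing otherwise. The total payment is at most $\lambda m\beta\le m\mu$.

A user's utility does not depend on the other users. Suppose that she runs $T$ tests, of which $T_j$ are on her assigned server. By Lemma~\ref{lem:cov}, her expected utility is at most
\begin{multline*}
\beta\mu+(\beta\sigma^2-c)\Pr[T_j\ge1]-(c-\beta\theta\sigma^2)\,\E(T_j-1)^+\\
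-c\,\E[T-T_j]-\beta\ell\Pr[\text{her post is not valid}].
\end{multline*}
Testing $j$ once and setting $a$ equal to the outcome earns $\beta\mu+\beta\sigma^2-c$. So this strategy is optimal, and every optimal strategy has $T=T_j=1$ and a valid post almost surely. The posterior mean of $R_j$ is above $\mu$ after a success and below $\mu$ after a failure. Hence $a$ must equal the outcome.

In every equilibrium, therefore, $\vv\rho=\N(\vv v)$, where $v_j$ is the average of $\lambda$ independent ${\rm Ber}(R_j)$ bits. We have $\nrm{\N(\vv v)-\N(\vv R)}\le2\nrm{\vv v-\vv R}/\nrm{\vv R}$ and $\E|v_j-R_j|\le1/(2\sqrt\lambda)$. The error is thus at most $1/(\ell\sqrt\lambda)=O(\sqrt c)$. \qed
\end{proof}

\section{Conclusion and Future Work}

When users pay for private tests and the prior is regular, no setting of its parameters lets the PageRank TRep game decode to error $o(c^{1/3})$. With at least $c^{-1/3}$ servers and about $c^{-2/3}$ users per server, every equilibrium of the original game reaches this order. Reaching the optimal order $c^{1/2}$ requires changing the rewards or the decoder, and changing the rewards is enough.

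Two questions remain. First, we do not know the best error for a fixed number of servers as $c\to0$. Theorem~\ref{thm:barrier} and \eqref{eq:coarse} place it between $c^{1/3}$ and $c^{1/4}$. Second, the rule of Theorem~\ref{thm:other} uses both $c$ and the prior, while the Personalized PageRank rule uses neither. It would be useful to know whether a rule that needs neither can cross the barrier.

\appendix
\section{Deferred Proof: Existence of Equilibria}\label{app:exist}

We prove Proposition~\ref{prop:exist}. The utilities are discontinuous where $X_j=0$, and the number of tests is unbounded. We therefore truncate the tests and perturb the denominators. Feldman, Lai and Zhang~\cite{FLZ} use such a perturbation under complete information.

\paragraph{Approximating games.} A \emph{plan} assigns to every finite history of tests either the next server to test or a post. Plans form a countable product of compact metric spaces, and hence a compact metrizable space. A strategy is a distribution over plans.

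In the game $\mathcal G_k$, plans must stop after at most $k$ tests, and the share $b_ix_{ij}/X_j$ is replaced by $b_ix_{ij}/(X_j+1/k)$. The solution of \eqref{eq:x} is continuous in the posts, so $\mathcal G_k$ has compact metric strategy spaces and continuous utilities. By Glicksberg's theorem~\cite{Gli}, every such game has a mixed equilibrium. Choose one, $\vv s^k$, with utilities $V_i^k\in[0,m]$. Its expected number of tests satisfies $K(\vv s^k)\le m/c$.

\paragraph{The limit.} Pass to a subsequence along which each $s_i^k$ converges weakly to some $s_i$, and $V_i^k\to V_i^*$. The expected number of tests of a plan is lower semicontinuous. So $K(\vv s)\le\liminf_kK(\vv s^k)<\infty$, and
\begin{equation}\label{eq:limit}
\sum_iV_i^*\le m\mu-cK(\vv s).
\end{equation}
Fix $\vv R$ and the outcomes of all potential tests. The resulting post is continuous at every plan that stops on these outcomes, and under $\vv s$ all plans stop almost surely. Hence the expectation of every bounded continuous function of $\vv R$ and the posts converges along the subsequence. The same holds if one user's strategy is held fixed.

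Let $u_i$ denote expected utility in $\Gc$, and let $\xi$ be a strategy with a bounded number of tests. Fix $k_0$. For all large $k$, $V_i^k$ is at least the utility of $\xi$ against $\vv s_{-i}^k$ computed with denominators $X_j+1/k_0$. Let $k\to\infty$ and then $k_0\to\infty$. By monotone convergence,
\begin{equation}\label{eq:nodev}
V_i^*\ge u_i(\xi,\vv s_{-i}).
\end{equation}
Truncation and dominated convergence extend \eqref{eq:nodev} to every strategy $\xi$.

\paragraph{No server is left unendorsed.} Let $\xi$ follow $s_i$, and then mix the post with the uniform direct post, giving the latter weight $\delta$. Let $X_j$ refer to the profile $\vv s$. Where $X_j>0$, the user's share of $j$ tends to her original share as $\delta\to0$. Where $X_j=0$ we have $B_{ij}=0$, so her new share is $b_i/w_i$. Thus
\begin{equation}\label{eq:grab}
V_i^*\ge u_i(\vv s)+\sum_j\E\big[R_j\,\mathbf 1[X_j=0]\,b_i/w_i\big].
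\end{equation}
We also have $\sum_iu_i(\vv s)=m\mu-cK(\vv s)-\sum_j\E[R_j\mathbf 1[X_j=0]]$. Summing \eqref{eq:grab} over $i$ and comparing with \eqref{eq:limit} gives
\[
\sum_j\E\Big[R_j\,\mathbf 1[X_j=0]\Big(\sum_i\frac{b_i}{w_i}-1\Big)\Big]\le0.
\]
By Lemma~\ref{lem:walk}(b), $\sum_ib_i/w_i>1$. So $X_j>0$ almost surely for every $j$. Now \eqref{eq:limit} says that $\sum_iV_i^*\le\sum_iu_i(\vv s)$, and \eqref{eq:grab} forces $V_i^*=u_i(\vv s)$ for every $i$. By \eqref{eq:nodev}, $\vv s$ is a Nash equilibrium. \qed

\end{document}
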